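\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\vol}{\mathsf{v}}
\newcommand{\price}{\mathsf{P}}
\newcommand{\resi}{\mathsf{R}}
\newcommand{\trig}{\mathcal{T}}
\newcommand{\trigb}{\mathcal{T}^{\circledast}}
\newcommand{\fourierb}{\mathcal{F}^{\circledast}}
\newcommand{\fejer}{\mathbf{F}}
\newcommand{\jj}{\mathsf{j}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\pow}{\mathsf{g}}
\newcommand{\eps}{\varepsilon}

\title{Fourier estimation of spot volatility and squared jumps:\\
A short proof of almost sure convergence}
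\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the reconstruction theorems of Espinosa Gonz\'alez and
Trevi\~no-Aguilar for the Malliavin--Mancino estimator. Almost surely, the estimator
recovers the spot volatility of a continuous price and, after rescaling, the squared jumps
of a c\`adl\`ag price. Neither statement needs any moment of the volatility. For continuous
prices the coefficients converge in $L^p$ at the rate $N^{-1/2}$.

For prices with jumps we remove the large jumps path by path and show that the rest is
negligible in the Bohr seminorm. This avoids the $L^p$ analysis of interaction terms. An
example shows that the polynomial rate claimed as an intermediate step of the original
argument fails as stated. We restore it under a condition on the compensator.
\end{abstract}

\section{Introduction}
This paper concerns the pathwise behavior of the Fourier estimator of Malliavin and Mancino
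\cite{MM02,MM09}. Its purpose is to simplify the proofs of the two main results of Espinosa
Gonz\'alez and Trevi\~no-Aguilar \cite{ET}. The first, \cite[Theorems 6 and 7]{ET}, concerns a
continuous price with unbounded volatility. It states that the estimated Fourier
coefficients converge almost surely at a polynomial rate, and that their Fej\'er polynomials
are uniformly close to those of the volatility. We prove it as Theorems~\ref{thm:coeff}
and~\ref{thm:path}. As in \cite{ET}, the Burkholder--Davis--Gundy (BDG) inequality is applied
twice. Following it with Minkowski's inequality leaves only the $L^2$ norm of the Dirichlet
kernel to compute. The auxiliary conjugate exponents and the other norms of the kernel
disappear, and the rate improves. Localization then removes all moment conditions from the
almost sure statements.

The second result, \cite[Theorem 21 and Corollary 22]{ET}, states that in the presence of jumps
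the rescaled polynomials converge almost surely to the squared jumps. We prove it as
Theorem~\ref{thm:pathJ}, by a different route. The argument of \cite{ET} splits the error into
four double stochastic integrals and seeks an $L^p$ rate for each. Here the finitely many
large jumps are computed explicitly, and the rest of the jump martingale is handled by one
estimate on its increments. No double integral involving jumps is needed. The hypotheses
are weaker, and the degree $M$ of the polynomial may be as large as the cutoff $N$. Some
change of route is necessary: the rates with jumps in \cite[Theorems 16 and 20]{ET} are false
under the stated hypotheses (Proposition~\ref{prop:counter}). The almost sure limit asserted
in \cite[Theorem 20]{ET} is true, and is contained in Theorem~\ref{thm:coeffJ}.

Convergence in probability has a longer history. The representation of the error by It\^o's
formula, the $L^2$ rate for bounded volatility, and the use of the Bohr seminorm to discard
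part of the price are all in \cite[Theorem 2.1, Lemmas 2.2 and 3.2]{MM09}. Dzhaparidze and
Spreij \cite{DS} obtain the quadratic variation of a semimartingale as a limit in probability
of averaged periodograms. Almost sure convergence is more delicate: for sums of squared
increments it can fail even for a continuous martingale \cite{Monroe}. Our argument borrows
three classical devices. These are Wiener's detection of jumps by Fourier means
\cite{Wiener}, Gallagher's comparison of such means with increments \cite{Gallagher}, and the
counting of exits used for the $p$-variation of martingales \cite{Lepingle,PX}.

Sections~\ref{sec:model}--\ref{sec:fourier} contain the model, the standard tools and the
estimator. Section~\ref{sec:cont} treats continuous prices, and Section~\ref{sec:disc} carries
the argument over to discrete data. Section~\ref{sec:jumps} treats jumps. It ends with the
counterexample and a corrected rate, on which nothing else depends.

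\section{The model}\label{sec:model}
Time runs over $[-\pi,\pi]$, the filtration satisfies the usual conditions, and $W$ is a
Brownian motion. As in \cite{ET}, the price is
\[
\price=H+J,\qquad H_t=x+\int_{-\pi}^t\sigma_s\,dW_s,
\]
where $\sigma$ is adapted with continuous paths and $J$ is a purely discontinuous local
martingale with $J_{-\pi}=0$. The spot volatility is $\vol=\sigma^2$. Paths and the filtration
are extended as constants on both sides of $[-\pi,\pi]$. Our only condition on $J$ is that its
jumps do not cluster too much.

\begin{assumption}\label{ass}
We have $E[J]_\pi<\infty$, and there are $C,\jj>0$ such that
\[
\mathcal E(\delta):=E\sum_{0<t-s<\delta}\Delta J_s^2\,\Delta J_t^2\le C\delta^{\jj},
\qquad 0<\delta\le1 .
\]
\end{assumption}

\begin{remark}\label{rem:hyp}
The results with jumps in \cite{ET} fix $p>2$ and $\alpha,\beta,a_1,a_2,a_3>1$ with
$\alpha^{-1}+\beta^{-1}=a_1^{-1}+a_2^{-1}+a_3^{-1}=1$, and put $\qq=p(\beta\vee a_1\vee a_2)$.
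They assume $E\int|\sigma_t|^{p(\alpha\vee\beta\vee a_2)}dt<\infty$ and, for stopping times
$\tau_n$ exhausting the jumps,
\begin{equation}\label{eq:ET}
\begin{gathered}
E[J]_\pi^{\qq}<\infty,\qquad \sum_n\|\Delta J_{\tau_n}^2\|_{a_3}<\infty,\\
\Big\|\sum_{0<|s-t|<\delta}\Delta J_s^2\Big\|_{\qq}\le C\delta^{\jj},\qquad
\Big\|\sum_{0<\tau_n-s<\delta}\Delta J_s^2\Big\|_{\qq}\le C\delta^{\jj}.
\end{gathered}
\end{equation}
The last two bounds are written there as $O(\delta^{\jj})$, and are used with a constant
independent of $t$ and $n$. These conditions imply Assumption~\ref{ass}: since
$\qq^{-1}+a_3^{-1}<1$, H\"older's inequality gives
$\mathcal E(\delta)\le C\delta^{\jj}\sum_n\|\Delta J_{\tau_n}^2\|_{a_3}$.
\end{remark}

\section{Preliminaries}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Integrals without limits are over
$(-\pi,\pi]$. Constants $C$ may depend on the model and on fixed exponents, but not on
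frequencies or scales. The rescaled Dirichlet kernel and the Fej\'er kernel are
\begin{align*}
\tilde D_N(t)&=\frac1{2N+1}\sum_{|l|\le N}e^{\imath lt}=\frac{\sin((N+\frac12)t)}{(2N+1)\sin(t/2)},\\
\fejer_M(t)&=\sum_{|q|\le M}\Big(1-\frac{|q|}M\Big)e^{\imath qt}=\frac{\sin^2(Mt/2)}{M\sin^2(t/2)}.
\end{align*}
Both $\tilde D_N$ and $\fejer_M/M$ are bounded by $1$ in modulus and converge pointwise to the
indicator of $2\pi\mathbb Z$. By Parseval's identity, $\int\tilde D_N^2=2\pi/(2N+1)$.

Besides It\^o calculus we use the BDG inequality in its original form \cite{BDG}; see
\cite{LLP} for continuous time. If $\Psi:[0,\infty)\to[0,\infty)$ is convex and increasing,
$\Psi(0)=0$ and $\Psi(2x)\le c\Psi(x)$, then every c\`adl\`ag local martingale $X$ starting at
$0$ satisfies
\begin{equation}\label{eq:BDG}
E\,\Psi\big(\sup\nolimits_t|X_t|\big)\le C_\Psi\,E\,\Psi\big([X]_\pi^{1/2}\big).
\end{equation}
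For $\Psi(x)=x^p$ with $p\ge2$, Minkowski's inequality in $L^{p/2}$ turns this into
\begin{equation}\label{eq:BM}
\Big\|\sup_z\Big|\int_{-\pi}^z\phi_t\,dW_t\Big|\Big\|_p^2\le C_p\int\|\phi_t\|_p^2\,dt
\end{equation}
for real or complex progressive integrands $\phi$.

\begin{remark}[Localization]\label{rem:loc}
To prove an almost sure statement about the paths of $H$ and $\vol$, one may assume that
$\sigma$ is bounded. Indeed, replacing $\sigma$ by $(-K)\vee(\sigma\wedge K)$ leaves these paths
unchanged a.s.\ on $\{\sup_t|\sigma_t|\le K\}$, and by continuity these events increase to
$\Omega$.
\end{remark}

\section{The Fourier coefficients and the estimator}\label{sec:fourier}
For a real c\`adl\`ag function $f$ let $\hat f(l)=\int e^{-\imath lt}df_t$, defined by integration
by parts. For a semimartingale this agrees with the stochastic integral. The partial Bohr
convolution and the associated seminorm are
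\[
B_N^q(f,g)=\frac1{2N+1}\sum_{|l|\le N}\hat f(l)\,\hat g(q-l),\qquad
|f|_N^2=B_N^0(f,f)=\frac1{2N+1}\sum_{|l|\le N}|\hat f(l)|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|B_N^q(f,g)|\le\sqrt2\,|f|_N\,|g|_{2N},\qquad |q|\le N.
\end{equation}
The estimated coefficients and the Fourier estimator are
\[
\fourierb_N(q)=\frac1{2\pi}B_N^q(\price,\price),\qquad
\trigb_{N,M}(t)=\sum_{|q|\le M}\Big(1-\frac{|q|}M\Big)\fourierb_N(q)e^{\imath qt}.
\]
The polynomials with exact coefficients are
\[
\trig_M[\vol](t)=\frac1{2\pi}\int\fejer_M(t-s)\vol_s\,ds,\qquad
\trig_M[\Delta J^2](t)=\frac1{2\pi}\sum_s\fejer_M(t-s)\Delta J_s^2 ,
\]
and the remainder is
\[
\resi(q,N)=\fourierb_N(q)-\frac1{2\pi}\int e^{-\imath qt}\vol_t\,dt
-\frac1{2\pi}\sum_te^{-\imath qt}\Delta J_t^2 .
\]
Since the Fej\'er weights add up to $M$,
\begin{equation}\label{eq:fejer}
\sup_t\big|\trigb_{N,M}(t)-\trig_M[\vol](t)-\trig_M[\Delta J^2](t)\big|
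\le M\max_{|q|\le M}|\resi(q,N)| .
\end{equation}

\section{Continuous observation of a continuous path}\label{sec:cont}
In this section and the next, $J=0$.

\subsection{The error and its $L^p$ norm}
Apply It\^o's product formula to $\hat H(l)\hat H(q-l)$ and average over $|l|\le N$. The bracket
term is $\int e^{-\imath qt}\vol_t\,dt$ for every $l$, so
\begin{equation}\label{eq:rep}
2\pi\resi(q,N)=\int\!\!\int_{-\pi}^tk(t,s)\,dH_s\,dH_t,\qquad
k(t,s)=(e^{-\imath qt}+e^{-\imath qs})\tilde D_N(t-s).
\end{equation}

\begin{lemma}\label{lem:double}
Let $p\ge2$ and $E\int|\sigma_t|^{2p}dt<\infty$. Let $k(t,s)$ be a finite sum of products of a
bounded Borel function of $t$ and one of $s$. If the integral of $|k|^2$ in either variable is
at most $\eta$ for every value of the other, then
\[
\Big\|\sup_z\Big|\int_{-\pi}^z\!\int_{-\pi}^tk(t,s)\,dH_s\,dH_t\Big|\Big\|_p\le C\sqrt\eta .
\]
In particular, $\|\resi(q,N)\|_p\le CN^{-1/2}$ for all $q$ and $N$.
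\end{lemma}
\begin{proof}
Put $w_t=\|\sigma_t\|_{2p}^2$. Then $\int w^p<\infty$, so $\int w^2<\infty$. By \eqref{eq:BM},
Cauchy--Schwarz, and \eqref{eq:BM} again for fixed $t$, the squared norm is at most
\[
C\int w_t\,\Big\|\int_{-\pi}^tk(t,s)\sigma_s\,dW_s\Big\|_{2p}^2dt
\le C\iint|k(t,s)|^2w_sw_t\,ds\,dt\le C\eta\int w^2 .
\]
The last step uses $2w_sw_t\le w_s^2+w_t^2$. For the kernel in \eqref{eq:rep} we may take
$\eta=8\pi/(2N+1)$.
\end{proof}

\subsection{Convergence of coefficients and of polynomials}
\begin{theorem}\label{thm:coeff}
Let $r,\pow>0$ and $M=O(N^r)$.
\begin{enumerate}
\item[(a)] If $p\ge2$ and $E\int|\sigma_t|^{2p}dt<\infty$, then for every $c>0$
\[
P\Big(\max_{|q|\le M}|\resi(q,N)|\ge cN^{\pow-1/2}\Big)=O(N^{r-\pow p}).
\]
\item[(b)] With no moment condition, $\max_{|q|\le M}|\resi(q,N)|=o(N^{\pow-1/2})$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:double} and Markov's inequality, each of the $2M+1$ frequencies contributes
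$O(N^{-\pow p})$ to the probability in (a). For (b), assume $\sigma$ bounded, choose $p\ge2$
with $\pow p-r>1$, and apply (a) and the Borel--Cantelli lemma with $c=1,\frac12,\frac13,\dots$
\end{proof}

\begin{theorem}\label{thm:path}
If $0<r<\frac12$ and $M=O(N^r)$, then
\[
\lim_{N\to\infty}\ \sup_{t}\big|\trigb_{N,M}(t)-\trig_M[\vol](t)\big|=0\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
Combine \eqref{eq:fejer} with Theorem~\ref{thm:coeff}(b) for $\pow=\frac12-r$.
\end{proof}

\begin{remark}
Theorems 6 and 7 of \cite{ET} assume a moment of order $p(\alpha\vee\beta)\ge2p$. They have
the larger threshold $cN^{\pow-1/(2\beta)}$ for a particular $c$, and the second requires
$r<\frac1{2\beta}-\pow<\frac12$. Both are therefore contained in the results above. If
$M\to\infty$, Fej\'er's theorem gives $\trigb_{N,M}\to\vol$ locally uniformly in $(-\pi,\pi)$,
almost surely.
\end{remark}

\section{Discrete observation}\label{sec:disc}
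Take deterministic partitions of $[-\pi,\pi]$ with mesh $\rho_n$, and cutoffs $N=N_n$. Let
$\underline t$ be the last point of the $n$-th partition not exceeding $t$. Define
$\trigb_{n,N,M}$ like $\trigb_{N,M}$, with $\int e^{-\imath l\underline t}\,dH_t$ in place of
$\hat H(l)$. The next result contains \cite[Theorem 13 and Corollary 14]{ET}.

\begin{theorem}
Put $\eta_n=\rho_n+1/N_n$ and suppose that $\sum_n\eta_n^\gamma<\infty$ for some $\gamma>0$.
If $0<r<\frac12$ and $M=O(\eta_n^{-r})$, then
$\sup_t|\trigb_{n,N,M}(t)-\trig_M[\vol](t)|\to0$ a.s.
\end{theorem}
\begin{proof}
Assume $\sigma$ bounded. The product formula now gives the bracket term
$\int e^{-\imath q\underline t}\vol_t\,dt$, which is within $C|q|\rho_n$ of
$\int e^{-\imath qt}\vol_t\,dt$, and a double integral $I_q$ with kernel
$k(\underline t,\underline s)$. So the supremum is at most
$CM^2\rho_n+M\max_{|q|\le M}|I_q|$, and $M^2\rho_n\to0$.

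Let $d$ be the distance to $2\pi\mathbb Z$. Then $|\tilde D_N|\le1\wedge\frac2{Nd}$ and
$d(\underline t-\underline s)\ge d(t-s)-\rho_n$. Hence the integral of
$\tilde D_N^2(\underline t-\underline s)$ in either variable is at most
$2\rho_n+2\int_0^\infty(1\wedge\frac2{Nx})^2dx\le8\eta_n$. By Lemma~\ref{lem:double},
$E(M\max_{|q|\le M}|I_q|)^p\le CM^{p+1}\eta_n^{p/2}$, which is summable for large $p$.
\end{proof}

\section{Continuous observation of a path with jumps}\label{sec:jumps}
Let $J$ satisfy Assumption~\ref{ass}. For $\eps>0$ split each path as
\[
J=S^\eps+J^\eps,\qquad S^\eps_t=\sum_{s\le t}\Delta J_s1_{\{|\Delta J_s|>\eps\}} .
\]
Thus $S^\eps$ is a step function with finitely many jumps. We do not compensate it.

\subsection{A key estimation: The Bohr seminorm of the small jumps}
We shall show that $J^\eps$ is negligible for small $\eps$. The first step is to count the
fast moves of $J$. Put $h_k=2^{-3k/\jj}$ for $k\ge0$, so that $\mathcal E(h_k)\le C8^{-k}$.

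\begin{lemma}\label{lem:count}
There are random integers $n_k$ with $\sum_k4^{-k}n_k<\infty$ a.s.\ and the following
property. Among any disjoint intervals $(s,t]$ of length at most $h_k$, at most $n_k$ satisfy
$|J_t-J_s|>2^{-k}$.
\end{lemma}
\begin{proof}
Fix $k$, put $a=2^{-k}/3$, and define stopping times $T_i\uparrow\infty$ by
\[
T_0=-\pi,\qquad T_{i+1}=(T_i+h_k)\wedge\inf\{t>T_i:|J_t-J_{T_i}|>a\}.
\]
Call $T_{i+1}$ an exit if $|J_{T_{i+1}}-J_{T_i}|\ge a$, and let $n_k$ be the number of exits.
If $T_{i+1}$ is not an exit, it equals $T_i+h_k$. So an interval $(s,t]$ of length at most
$h_k$ with no exit contains at most one $T_i$, and then $|J_t-J_s|\le3a$. This proves the
stated property.

Let $\Phi(x)=x^4\wedge x$. For a square summable sequence $x_i\ge0$,
\begin{equation}\label{eq:Phi}
\Phi\Big(\big(\textstyle\sum_ix_i^2\big)^{1/2}\Big)\le\sum_i\Phi(x_i)+\sum_{i\ne j}x_i^2x_j^2 .
\end{equation}
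Indeed, if all $x_i\le1$, the right side is $(\sum x_i^2)^2$. If, say, $x_1>1$, the left side
is at most $x_1+\sum_{j\ne1}x_j^2\le\Phi(x_1)+x_1^2\sum_{j\ne1}x_j^2$.

Inequality \eqref{eq:BDG} holds for $\Phi$, because the convex function equal to $x^4$ on
$[0,1]$ and to $4x-3$ beyond lies between $\Phi$ and $4\Phi$. Apply it to each martingale
$(J_{t\wedge T_{i+1}}-J_{t\wedge T_i})/a$, and then use \eqref{eq:Phi}. Two jumps in the same
$(T_i,T_{i+1}]$ are less than $h_k$ apart, so
\[
En_k\le\sum_iE\,\Phi\big(|J_{T_{i+1}}-J_{T_i}|/a\big)
\le C\,E\sum_t\Phi(2^k|\Delta J_t|)+C\,16^k\mathcal E(h_k).
\]
Summing two geometric series gives
$\sum_k4^{-k}\Phi(2^kx)=\sum_k(4^kx^4\wedge2^{-k}x)\le4x^2$. Therefore
$E\sum_k4^{-k}n_k\le C\,E[J]_\pi+C\sum_k2^{-k}<\infty$.
\end{proof}

\begin{proposition}\label{prop:small}
Almost surely, $\gamma_\eps:=\limsup_N|J^\eps|_N$ tends to $0$ as $\eps\to0$.
\end{proposition}
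\begin{proof}
We work with the truncated squared increments
\[
Q(h,a)=\frac1h\int_{\mathbb R}\big((J_{t+h}-J_t)^2\wedge a^2\big)\,dt .
\]
This is the average over $u\in[0,h)$ of $\sum_i(J_{t_{i+1}}-J_{t_i})^2\wedge a^2$, where
$t_i=u+ih$, $i\in\mathbb Z$.

\emph{Reduction to $Q$.} For small $h$, all increments $J^\eps_{t+h}-J^\eps_t$ are at most
$2\eps$ in modulus. They equal those of $J$ unless $(t,t+h]$ contains a jump of $S^\eps$. The
exceptional $t$ form a set of measure $O(h)$, on which the increments of $J^\eps$ tend to $0$
uniformly, since $J^\eps$ is continuous at the jumps of $S^\eps$. Now apply
Lemma~\ref{lem:gallagher} with $h$ the largest $h_m\le1/N$, for which $Nh\ge2^{-3/\jj}$. We get
\begin{equation}\label{eq:reduce}
\gamma_\eps^2\le C\limsup_mQ(h_m,2^{-k})\qquad\text{whenever }2\eps\le2^{-k}.
\end{equation}

\emph{Lowering the truncation level.} For $m\ge k$ we have, by telescoping,
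\[
x^2\wedge4^{-k}\le x^2\wedge4^{-m}+3\sum_{k<j\le m}4^{-j}1_{\{|x|>2^{-j}\}} .
\]
Since $h_m\le h_j$ for $j\le m$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:lower}
Q(h_m,2^{-k})\le Q(h_m,2^{-m})+3\sum_{j>k}4^{-j}n_j .
\end{equation}
The last sum tends to $0$ a.s.\ as $k\to\infty$. By \eqref{eq:reduce} and \eqref{eq:lower}, it
remains to show that $Q(h_m,2^{-m})\to0$ a.s.

\emph{The lowest level.} The function $\varphi(x)=a^2x^2/(a^2+x^2)$ satisfies
$x^2\wedge a^2\le2\varphi(x)$, $|\varphi'|\le a$ and $|\varphi''|\le2$. As $J$ has no continuous
martingale part, It\^o's formula on each $(t_i,t_{i+1}]$ gives
\[
\sum_i\varphi(J_{t_{i+1}}-J_{t_i})\le\int\theta_t\,dJ_t+A(a),\qquad
A(a)=\sum_t\big(\Delta J_t^2\wedge2a|\Delta J_t|\big),
\]
where $\theta_t=\varphi'(J_{t-}-J_{t_i})$ on $(t_i,t_{i+1}]$. The stochastic integral has $L^2$
norm at most $a(E[J]_\pi)^{1/2}$. Averaging over $u$, we obtain
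\[
E\big(Q(h,a)-2A(a)\big)^+\le2a\,(E[J]_\pi)^{1/2}.
\]
This is summable along $(h,a)=(h_m,2^{-m})$, and $A(2^{-m})\to0$ a.s.\ by dominated
convergence. Hence $Q(h_m,2^{-m})\to0$ a.s.
\end{proof}

\subsection{Convergence of coefficients and of polynomials}
\begin{theorem}\label{thm:coeffJ}
Under Assumption~\ref{ass}, $\max_{|q|\le N}|\resi(q,N)|\to0$ a.s. In particular, for every $q$,
\[
\lim_{N\to\infty}\fourierb_N(q)=\frac1{2\pi}\int e^{-\imath qt}\vol_t\,dt
+\frac1{2\pi}\sum_te^{-\imath qt}\Delta J_t^2\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
We first claim that the trigonometric polynomials
$U_N^q(t)=\int e^{-\imath qs}\tilde D_N(t-s)\,dH_s$ tend to $0$ a.s., uniformly in $t$ and
$|q|\le N$. For this we may assume $\sigma$ bounded, and then $E|U_N^q(t)|^8\le CN^{-4}$ by
\eqref{eq:BM}. Since $(U_N^q)^4$ has degree at most $4N$, Cauchy--Schwarz and Parseval give
Nikol'skii's bound $\sup_t|U_N^q|^8\le\frac{8N+1}{2\pi}\int|U_N^q|^8$. Thus
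$E\sum_{|q|\le N}\sup_t|U_N^q|^8\le CN^{-2}$, which proves the claim.

The rest is deterministic. Fix a path for which the claim, Proposition~\ref{prop:small}, and
Theorem~\ref{thm:coeff}(b) for $H$ with $M=N$ and $\pow=\frac12$ all hold. Let $S^\eps$ have
jumps $c_i$ at the distinct times $s_i\in(-\pi,\pi]$, and put $G=H+S^\eps$. By bilinearity,
\[
B_N^q(G,G)=B_N^q(H,H)+\sum_ic_i\big(U_N^q(s_i)+e^{-\imath qs_i}U_N^0(s_i)\big)
+\sum_{i,j}c_ic_je^{-\imath qs_j}\tilde D_N(s_j-s_i).
\]
The sums are finite. So, uniformly in $|q|\le N$,
\[
B_N^q(G,G)=\int e^{-\imath qt}\vol_t\,dt+\sum_ic_i^2e^{-\imath qs_i}+o(1).
\]
Taking $q=0$ shows that $\lim_N|G|_N^2\le[\price]_\pi$. Since $\price=G+J^\eps$, inequality
\eqref{eq:CS} yields
\[
2\pi\limsup_N\max_{|q|\le N}|\resi(q,N)|
\le\sqrt2\,\big(2[\price]_\pi^{1/2}\gamma_\eps+\gamma_\eps^2\big)
+\sum_t\Delta J_t^21_{\{|\Delta J_t|\le\eps\}} .
\]
Let $\eps\to0$.
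\end{proof}

\begin{theorem}\label{thm:pathJ}
Under Assumption~\ref{ass}, almost surely, as $M,N\to\infty$ with $M\le N$,
\[
\sup_t\frac1M\big|\trigb_{N,M}(t)-\trig_M[\Delta J^2](t)\big|\to0,
\]
and $\frac{2\pi}M\trigb_{N,M}(t)\to\Delta J_t^2$ for all $t\in(-\pi,\pi]$.
\end{theorem}
\begin{proof}
By \eqref{eq:fejer}, the supremum is at most
$\max_{|q|\le N}|\resi(q,N)|+M^{-1}\sup_t\vol_t$, which tends to $0$. Moreover,
$\frac{2\pi}M\trig_M[\Delta J^2](t)=\sum_s\frac1M\fejer_M(t-s)\Delta J_s^2\to\Delta J_t^2$ by
dominated convergence.
\end{proof}

\begin{remark}
In \cite[Theorem 21 and Corollary 22]{ET} one has $M=O(N^r)$ with $r<\frac12$, so both follow
from Theorem~\ref{thm:pathJ} and Remark~\ref{rem:hyp}. At $t=-\pi$ the limit is
$\Delta J_\pi^2$, by periodicity. Under \eqref{eq:ET} this equals $\Delta J_{-\pi}^2=0$ a.s., as
the third bound with $t=\pi-\delta/2$ shows.
\end{remark}

\subsection{Case study: A single jump, and the question of rates}
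Under the hypotheses in Remark~\ref{rem:hyp}, Theorems 16 and 20 of \cite{ET} assert that
$\resi(q,N)$ is $O(N^{-\ell})$ in $L^p$ and $O(N^{\pow-\ell})$ almost surely, for an explicit
$\ell\in(0,\jj/4]$ and suitable $\pow<\ell$. The proofs of Propositions 18 and 19 there apply
the BDG inequality to an integrand containing $\tilde D_N(z-\tau_n)$, which is not adapted for
$z<\tau_n$. In fact \eqref{eq:ET} allows no polynomial rate, because it does not limit how
fast the compensator of the jumps can move.

\begin{proposition}\label{prop:counter}
There is a bounded purely discontinuous martingale $J$ satisfying \eqref{eq:ET} for all
$\qq,a_3>1$, with $\jj=1/\qq$, such that for $\sigma=0$ and some $c>0$
\[
P\big(\resi(0,N)\ge c/\log^2(eN)\ \text{ for all }N\ge1\big)\ge e^{-1}.
\]
\end{proposition}
\begin{proof}
Let $\lambda(x)=1/\log(e/x)$ on $(0,1]$, with $\lambda=0$ to the left and $\lambda=1$ to the
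right. Let $U$ be uniform on $[0,1]$ and let $\zeta$ be the first jump time of a standard
Poisson process, with $U$, $\zeta$ and $W$ independent. Put
\[
\Lambda_t=\lambda(t-U),\qquad J_t=1_{\{\zeta\le\Lambda_t\}}-\Lambda_t\wedge\zeta .
\]
Use the augmented filtration generated by $W$ and $J$, with $U$ known at time $-\pi$. Given
$U$, the process $J$ is a deterministic time change of a stopped compensated Poisson process.
So it is a bounded martingale of finite variation, hence purely discontinuous.

Its only jump has size $1$ and occurs at $\tau=U+\lambda^{-1}(\zeta)$, on the event
$\{\zeta\le1\}$. Conditioning on $\zeta$ gives $P(|\tau-t|<\delta)\le2\delta$, which is the third
condition in \eqref{eq:ET}. The other three are trivial.

On $\{\zeta>1\}$, an event of probability $e^{-1}$, we have $J=-\Lambda$ and there is no jump.
Since $\fejer_N\ge0$ everywhere and $\fejer_N(x)\ge4N/\pi^2$ for $|x|\le1/N$,
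\[
2\pi\resi(0,N)=|\Lambda|_N^2\ge\frac1{2N+1}\iint\fejer_N(t-s)\,d\Lambda_s\,d\Lambda_t
\ge\frac4{3\pi^2}\,\lambda(1/N)^2 .\qedhere
\]
\end{proof}

A polynomial rate returns if the compensator has bounded speed, as it does in the compound
Poisson example of \cite{ET}.

\begin{proposition}\label{prop:rate}
Let $p\ge2$, $E\int|\sigma_t|^{2p}dt<\infty$ and $E[J]_\pi^{2p}<\infty$. If
$d\langle J\rangle_t\le K\,dt$ for a constant $K$, then
$\|\resi(q,N)\|_p\le CN^{-1/(4p-2)}$ for all $q$ and $N$.
\end{proposition}
\begin{proof}
With $k$ as in \eqref{eq:rep}, put $\xi^X_t=\int_{(-\pi,t)}k(t,s)\,dX_s$. The product formula
gives
\[
2\pi\resi(q,N)=\int\xi^H\,dH+\int\xi^J\,dH+\int\xi^{\price}\,dJ .
\]
Lemma~\ref{lem:double} covers the first term. The kernel $k/2$ is an average of products of a
unimodular function of $t$ and one of $s$. So by \eqref{eq:BDG}, $\sup_t|\xi_t^J|$ is bounded
in $L^{4p}$ and $\sup_t|\xi_t^{\price}|$ in $L^{2p}$, uniformly in $q$ and $N$.

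It\^o's isometry gives $\|\xi_t^J\|_2^2\le K\int|k(t,s)|^2ds\le C/N$. Interpolating between
$L^2$ and $L^{4p}$, we get $\|\xi^J_t\|_{2p}\le CN^{-1/(4p-2)}$. By \eqref{eq:BM} and
Cauchy--Schwarz, the second term obeys the same bound in $L^p$.

The third term has squared $L^2$ norm at most $K\,E\iint|k(t,s)|^2dt\,d[\price]_s\le C/N$. Its
$L^{4p/3}$ norm is at most $C\|\sup_t|\xi_t^{\price}|\|_{2p}\|[J]_\pi^{1/2}\|_{4p}\le C$. By
interpolation its $L^p$ norm is at most $CN^{-1/(4p-6)}$.
\end{proof}

\begin{remark}
Under the hypotheses in Remark~\ref{rem:hyp} we have $\qq>2p$, so the moment conditions of
Proposition~\ref{prop:rate} hold. Covering $(-\pi,\pi]$ by $O(1/\delta)$ intervals
$(t,t+\delta)$ gives $E\sum_t|\Delta J_t|^{2\qq}\le C\delta^{\jj\qq-1}$. Unless $J=0$, this
forces $\jj\le1/\qq$, and hence $\ell<1/(8p)<1/(4p-2)$. Thus, when $d\langle J\rangle_t\le K\,dt$,
the $L^p$ rate claimed in \cite{ET} holds. The tail bound and the almost sure rate follow from
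it by Markov's inequality and the Borel--Cantelli lemma.
\end{remark}

\appendix
\section{An elementary fact on Fourier coefficients}
The following is a form of Gallagher's lemma \cite{Gallagher}.

\begin{lemma}\label{lem:gallagher}
Let $f$ be a real c\`adl\`ag function, constant on $(-\infty,-\pi]$ and on $[\pi,\infty)$. For
$0<h\le1/N$,
\[
|f|_N^2\le\frac{8\pi}{Nh^2}\int_{\mathbb R}(f_{t+h}-f_t)^2\,dt .
\]
\end{lemma}
\begin{proof}
The function $g_t=f_{t+h}-f_t$ vanishes outside $[-3\pi,\pi]$, and
\[
\int_{\mathbb R}e^{-\imath lt}g_t\,dt=\hat f(l)\int_0^he^{\imath lu}\,du .
\]
This identity is immediate for constants and for $f=1_{[s,\infty)}$ with $s\in(-\pi,\pi]$. It
extends to all $f$ by linearity and uniform approximation. For $|l|\le N$ the last integral has
real part at least $h\cos1\ge h/2$. Bessel's inequality on $[-3\pi,\pi]$ therefore gives
$\frac{h^2}4\sum_{|l|\le N}|\hat f(l)|^2\le4\pi\int_{\mathbb R}g_t^2\,dt$.
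\end{proof}

\end{document}
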